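# Fairness and Stability of the Global Model in Federated Learning Beyond Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning beyond consensus (FedBC), each of $N$ devices keeps a local model within a tolerance $\gamma_i$ of the global model. We show that, for smooth strongly convex losses, raising the tolerances brings the global model to the center of the smallest ball containing the local optima. We then determine how much this fairness amplifies errors in the local losses. If all devices share one tolerance, the worst-case amplification is of order $\sqrt N$, however that tolerance is tuned. If they draw their tolerances independently from a suitable distribution, it is of order $\sqrt{\log N}$. In dimension $d\ge\log N$, no method has a better dependence on $N$. More precisely, among all rules that keep the worst-off device within $\rho\in(1,2]$ times the least possible distance, the optimal amplification is $\Theta\big(1+(2-\rho)\sqrt{\min\{d,\log N\}/(\rho-1)}\big)$.

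## 1 Introduction

Federated learning (FL) classically fits one model to $N$ devices by minimizing the sum of their losses $f_i$. With heterogeneous data, this model can be far from what some devices need. Bedi et al. (2022) proposed FedBC, which solves

$$\min_{z,x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t. }\ \|x_i-z\|^2\le\gamma_i\quad\forall i. \tag{1}$$

Here $z$ is the global model and $x_i$ is the local model of device $i$. Their experiments indicate that positive tolerances make $z$ serve the devices more evenly. They set the $\gamma_i$ by a heuristic and give no fairness guarantee.

A global model that attends to outlying devices also inherits their errors, and local losses are never known exactly. This suggests the following question:

*"What does the fairness of FedBC cost in stability, and which tolerances make that cost smallest?"*

We find that the tolerances must differ across devices, and that assigning them at random is enough.

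**Contributions.**

**(1)** We prove a sharp fairness guarantee for the global model of (1) (Theorem 4.2).

**(2)** We show that a shared tolerance forces sensitivity of order $\sqrt N$, already in the plane (Theorem 4.3). Independent tolerances reduce it to $O(\sqrt{\log N})$ in every dimension (Theorem 4.4).

**(3)** We determine the optimal trade-off between fairness and sensitivity over all rules, up to absolute constants, jointly in $N$, $d$ and the fairness level (Theorem 4.5).

**(4)** We show that the curve traced by the global model as a shared tolerance varies has worst-case length of order $\sqrt{\log N}$ (Proposition 5.1).

**Related Works.** Proximity constraints were used in multi-agent optimization by Koppel et al. (2017). Worst-device fairness is the goal of agnostic FL (Mohri et al., 2019), and q-FFL approximates it (Li et al., 2020).

The closest results concern mobile facility location in the plane. Bereg et al. (2006) showed that a facility must move $\Omega(1/\sqrt\varepsilon)$ times faster than its clients to remain a $(1+\varepsilon)$-approximate center. Durocher and Kirkpatrick (2006) analyzed the Steiner center as a stable substitute. We are not aware of an earlier lower bound for labelled points that grows with $N$ or $d$, or of a stability analysis of (1). Appendix A gives more context and credits the techniques we borrow.

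## 2 Problem Formulation

We study the exact solution of (1) over $\mathbb R^d$. An *instance* is a tuple $f=(f_1,\dots,f_N)$ of smooth strongly convex losses with minimizers $\theta_i$. Put

$$\operatorname{rad}(z)=\max_i\|z-\theta_i\|,\qquad c=\arg\min_z\operatorname{rad}(z),\qquad R=\operatorname{rad}(c).$$

A *rule* maps each instance to a global model $z(f)$, possibly using a random seed. It is *$\rho$-fair* if $\mathbb E\operatorname{rad}(z(f))\le\rho R$ on every instance.

To compare instances, let $\psi_i=(\nabla f_i)^{-1}$ and

$$\Delta(f,f')=\max_i\sup_g\|\psi_i(g)-\psi_i'(g)\|.$$

Translating each loss by its own vector of length at most $\delta$ gives $\Delta\le\delta$. For $\mu$-strongly convex losses, changing the gradients by at most $\delta$ everywhere gives $\Delta\le\delta/\mu$. Since $\theta_i=\psi_i(0)$, both $\theta_i$ and $R$ change by at most $\Delta$.

The *sensitivity* of a rule is the least $S$ such that

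$$\mathbb E\|z(f)-z(f')\|\le S\,\Delta(f,f')\quad\text{for all } f,f',$$

with the same seed used for both instances. The mean of the $\theta_i$ is $2$-fair and has sensitivity $1$. Every $\rho$-fair rule has $S\ge1$, as the instances with $R=0$ show.

**Interpretation of $\gamma_i$.** We measure tolerances in units of $R$ and write

$$r_i=\sqrt{\gamma_i}=t_iR,\qquad 0\le t_i<1.$$

In this range (1) has a unique solution (Lemma B.1).

A useful special case is that of *isotropic* losses, $f_i(x)=\frac\mu2\|x-\theta_i\|^2$. Here $z$ minimizes $\sum_i(\|z-\theta_i\|-r_i)_+^2$, so

$$z=\frac{\sum_i w_i\theta_i}{\sum_i w_i},\qquad w_i=\Big(1-\frac{r_i}{\|z-\theta_i\|}\Big)_+, \tag{2}$$

with $w_i=1$ when $r_i=0$. A device whose optimum lies within its tolerance has no influence on $z$. Raising the tolerances therefore shifts influence to the distant devices.

## 3 FedBC with Independent Tolerances

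Under a shared tolerance, many similar devices can have their optima just outside the tolerance ball. Each pulls weakly on $z$, but together they respond sharply to small changes in their data. Algorithm 1 staggers the tolerances so that few devices are in this position at once.

> **Algorithm 1: FedBC with independent tolerances**
>
> **Input:** $t\ge0$ and $\tau>0$ with $t+2\tau\le1$.
>
> 1. Each device draws $U_i$ uniformly from $[0,1]$, independently.
> 2. It sets $t_i=t+\tau\,\dfrac{\log(1+(N-1)U_i)}{\log N}$ and $\gamma_i=(t_iR)^2$.
> 3. Solve (1).
>
> **Output:** $z$ and $x_1,\dots,x_N$.

The $t_i$ lie in $[t,t+\tau]$ and have density

$$p(y)=\frac{\log N}{\tau(N-1)}\,N^{(y-t)/\tau}. \tag{3}$$

They do not depend on the data, which enter the tolerances only through the unit $R$.

**Connection to Existing Approaches.** Setting every $t_i=0$ gives the consensus problem. As all $t_i\to1$, the global model tends to $c$. For isotropic losses, $c$ is the agnostic FL solution, and q-FFL minimizes a power sum $\sum_i\|z-\theta_i\|^q$. We use that rule in the proof of Theorem 4.5.

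## 4 Fairness and Stability Analysis

Throughout, $N\ge4$ and $d\ge2$.

**Assumption 4.1.** Each $f_i$ is twice continuously differentiable on $\mathbb R^d$, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We write $\kappa=L/\mu$.

**Theorem 4.2 (Fairness).** *Let $0<t\le t_i<1$ for all $i$. If $t^2\ge\kappa/(\kappa+1)$, or if the losses are isotropic, the global model of (1) satisfies*

$$\|z-c\|\le\sqrt{1-t^2}\,R,\qquad\text{and hence}\qquad\operatorname{rad}(z)\le\big(1+\sqrt{1-t^2}\big)R.$$

*For $t_i\equiv t$, neither constant can be improved uniformly in $N$.*

The proof is in Appendix C. For a shared tolerance, the bound reads $\|z-c\|^2\le R^2-\gamma$. It does not depend on how many devices hold each loss.

**Theorem 4.3 (Shared tolerance).**

*(i) With any fixed $t_1,\dots,t_N\le1-\tau$, the global model of (1) has sensitivity at most $\kappa\sqrt{2N/\tau}$.*

*(ii) Let $1<\rho<2$. Suppose a $\rho$-fair rule outputs the global model of (1) with $t_1=\dots=t_N\in[0,1)$. The shared value may depend on the instance and on the seed. Then*

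$$S\ge\frac{(2-\rho)^2\sqrt N}{500}.$$

**Theorem 4.4 (Independent tolerances).** *The global model of Algorithm 1 has sensitivity*

$$S\le\frac{6\kappa}{\tau}\sqrt{\log N+\frac{\kappa^2}{\tau}}.$$

Both theorems are proved in Appendix D. Call a device *active* if its local model differs from its optimum. The speed of $z$ under a perturbation is controlled by the ratio of the number of active devices to the sum of their gradient norms.

The main step is to bound this ratio in expectation. Each device carries a share of that sum, and we view the shares as a vector field on the space of tolerances. Its divergence is large whenever the ratio is large. Integration by parts against (3) shows that its expected divergence is only logarithmic in $N$.

**Theorem 4.5 (All rules).** *For $1<\rho\le2$ and every $\kappa\ge1$, the smallest sensitivity of a $\rho$-fair rule is*

$$\Theta\left(1+(2-\rho)\sqrt{\frac{\min\{d,\log N\}}{\rho-1}}\right),$$

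*with absolute constants. The upper bound is attained by deterministic rules. The lower bound holds for randomized rules and isotropic losses.*

The proof is in Appendix E. The ratio $2$ achieved by plain averaging is thus an exact threshold: no smaller ratio is compatible with a sensitivity bounded independently of $N$ and $d$.

**Corollary 4.6.** *Fix $\kappa\ge1$ and $\rho\in(1,2)$, and let $d\ge\log N$. The smallest sensitivity compatible with $\rho$-fairness is as follows.*

| Class of rules | Sensitivity |
|---|---|
| FedBC with a shared tolerance, tuned in any way | $\Theta(\sqrt N)$ |
| FedBC with independent tolerances | $\Theta(\sqrt{\log N})$ |
| All rules | $\Theta(\sqrt{\log N})$ |

*In the second row, fairness holds for every draw of the tolerances.*

## 5 Sweeping the Tolerance

Bedi et al. motivate their formulation by varying a shared tolerance and observing the global model. The same tools show how far the model can travel in such a sweep.

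**Proposition 5.1.** *Let $z(r)$ be the global model when $r_i\equiv r$. The curve $z(r)$, $0\le r<R$, has length at most*

$$R\big(1+\tfrac52\sqrt{\kappa\log(\kappa N)}\big).$$

*For $N\ge100$, some isotropic instance in the plane has length $\Omega(R\sqrt{\log N})$.*

The proof is in Appendix G. For fixed $\kappa$, each instance therefore has $O(\sqrt{\log N}/\varepsilon)$ tolerance values whose global models approximate the whole sweep within $\varepsilon R$, for $0<\varepsilon\le1$.

## 6 Conclusions

The tolerances of FedBC provide worst-device fairness, and any such fairness has a cost in stability. Independent tolerances pay the least possible cost as a function of $N$ when $d\ge\log N$. A shared tolerance pays exponentially more.

Our results concern the solution of (1) for strongly convex losses, with fairness measured by distance to the local optima. They do not cover the iterates of a particular solver or non-convex losses. Our bound for Algorithm 1 also has a worse dependence on $\rho$ and $\kappa$ than Theorem 4.5. The best such dependence for data-independent $t_i$ remains open.

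# Appendix

## A Additional Context for Related Work

**Stable selection.** Choosing a point from every convex body in $\mathbb R^d$ requires a Lipschitz constant of order $\sqrt d$ in the Hausdorff metric, and the Steiner point attains it (see Przesławski and Yost, 1989). That lower bound does not apply to labelled devices, for which the mean is a $1$-Lipschitz selection. Epasto et al. (2020) study accuracy against smoothness for soft maxima of $N$ numbers. Our shared-seed definition of sensitivity follows Kumabe and Yoshida (2023).

**Balls in optimization and FL.** Eliminating $x_i$ from (1) gives the ball envelope of $f_i$ studied by Gruntkowska et al. (2025). Cambus et al. (2026) use smallest enclosing balls for a different purpose, as a validity condition under Byzantine faults.

**Techniques.** Stabilizing a decision with independent exponential noise is the idea of Kalai and Vempala (2005). Truncated exponential radii appear in Bartal (1996). The hypercube averaging in Appendix E is in the style of Assouad (1983). The upper bound there uses two known constructions, power-sum centers and Steiner points.

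## B Preliminary Results

Assume $R>0$. At a solution of (1), write

$$g_i=\nabla f_i(x_i),\qquad e_i=\|g_i\|,\qquad G=\sum_ie_i.$$

Device $i$ is active exactly when $e_i>0$. Let $n$ be the number of active devices. Strong convexity and co-coercivity give

$$\langle g_i,x_i-\theta_i\rangle\ge\max\{\mu\|x_i-\theta_i\|^2,\ e_i^2/L\}. \tag{4}$$

**Lemma B.1.** *Let $t_i\le1-\tau$ for all $i$, with $\tau>0$. Then (1) has a unique solution, and*

$$\sum_ig_i=0,\qquad z=\psi_i(g_i)+r_iu_i, \tag{5}$$

*where $\|u_i\|\le1$, and $u_i=g_i/e_i$ for active $i$. Moreover:*

*(a) $G-e_i\ge\max_je_j\ge\mu\tau R$ for every $i$. In particular, $G\ge2\mu\tau R$ and $e_i\le G/2$.*

*(b) $\sum_ie_i(r_i+e_i/L)\le RG$.*

*(c) $W:=\sum_{i\text{ active}}\dfrac{e_i}{r_i+e_i/\mu}\ge\dfrac{G}{\kappa R}$.*

*Proof.* A solution exists by coercivity, and the $x_i$ are unique by strong convexity. Substitute $x_i=z-r_iu_i$ with $\|u_i\|\le1$. The first-order conditions in $z$ and $u_i$ are (5).

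Some $j$ has $\|z-\theta_j\|\ge R$. Then $\|x_j-\theta_j\|\ge\tau R$, so $e_j\ge\mu\tau R$. This device is active and determines $z$ through (5). Next, $G-e_i\ge e_i$ because $\sum_jg_j=0$, and clearly $G-e_i\ge e_j$ for $j\ne i$. This proves (a).

By (4) and (5),

$$\sum_ie_i(r_i+e_i/L)\le\sum_i\langle g_i,z-\theta_i\rangle=\sum_i\langle g_i,c-\theta_i\rangle\le RG,$$

which is (b). Cauchy–Schwarz and (b) give $G^2\le W\sum_ie_i(r_i+e_i/\mu)\le W\kappa RG$, which is (c). ∎

For active $i$, define

$$H_i=\Big(\nabla^2f_i(x_i)^{-1}+\frac{r_i}{e_i}(I-u_iu_i^\top)\Big)^{-1},\qquad H=\sum_iH_i.$$

Sums involving $H_i$ always run over active devices. From the definition,

$$\frac{e_i}{r_i+e_i/\mu}\,I\preceq H_i\preceq LI,\qquad u_i^\top H_i^{-1}u_i\le\frac1\mu. \tag{6}$$

Write $\|v\|_A^2=v^\top Av$. For any positive semidefinite $H_i$ with invertible sum $H$, and any vectors $b_i$, the vector $h=H^{-1}\sum_iH_ib_i$ satisfies

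$$\sum_i\|b_i\|_{H_i}^2=\|h\|_H^2+\sum_i\|b_i-h\|_{H_i}^2. \tag{7}$$

Given instances $f,f'$ with $\Delta(f,f')<\infty$, define $f^s$ for $s\in[0,1]$ by interpolating their convex conjugates linearly. Then $\psi_i^s=(1-s)\psi_i+s\psi_i'$, and $f^s$ satisfies Assumption 4.1. Dots denote derivatives in $s$.

**Lemma B.2.** *Let the $r_i(s)$ be Lipschitz on an interval where $0\le r_i(s)<R(s)$. Then $z$ and the $g_i$ are locally Lipschitz in $s$. Put $b_i=(\psi_i'-\psi_i)(g_i)+\dot r_iu_i$. For almost every $s$, inactive devices have $\dot g_i=0$, and*

$$\dot g_i=H_i(\dot z-b_i)\ \text{ for active } i,\qquad\dot z=H^{-1}\sum_iH_ib_i. \tag{8}$$

*Consequently,*

$$\|\dot z\|^2\le\kappa LR\,\frac nG\,\max_i\|b_i\|^2. \tag{9}$$

*Proof.* Subtract (5) at two parameters $s,\tilde s$, take the inner product with $g_i-\tilde g_i$, and sum over $i$. The terms containing $z$ cancel. The map $\psi_i^s$ is $(1/L)$-strongly monotone, and $u_i$ is a subgradient of the norm at $g_i$. Hence

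$$\frac1L\sum_i\|g_i-\tilde g_i\|^2\le\sum_i\|g_i-\tilde g_i\|\big(|s-\tilde s|\Delta+|r_i-\tilde r_i|\big).$$

So the $g_i$ are Lipschitz. An active device remains active nearby, and its equation in (5) shows that $z$ is locally Lipschitz.

A Lipschitz function has derivative zero almost everywhere on its zero set, which handles the inactive devices. For active $i$, differentiating (5) gives $\dot z=H_i^{-1}\dot g_i+b_i$. Together with $\sum_i\dot g_i=0$, this is (8).

Finally, (6) and (7) give $W\|\dot z\|^2\le Ln\max_i\|b_i\|^2$. Lemma B.1(c) then gives (9). ∎

When only the radii vary, $b_i=\dot r_iu_i$ and $\dot e_i=\langle u_i,\dot g_i\rangle$. On the active devices, (8) becomes

$$\dot e=-K\dot r,\qquad K_{ij}=\delta_{ij}\,u_i^\top H_iu_i-u_i^\top H_iH^{-1}H_ju_j. \tag{10}$$

**Lemma B.3.** *We have $0\preceq K\preceq LI$. If all $t_i\le1-\tau$ with $0<\tau\le\frac12$, then $K_{ii}\ge\mu\tau/2$ for every active $i$.*

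*Proof.* Identity (7) with $b_i=\beta_iu_i$ gives

$$\beta^\top K\beta=\sum_i\|b_i-h\|_{H_i}^2\le\sum_i\|b_i\|_{H_i}^2\le L\|\beta\|^2. \tag{11}$$

The function $\varphi(y)=y/(R+y/\mu)$ is increasing and subadditive on $[0,\infty)$. By (6) and Lemma B.1(a),

$$H-H_i\succeq\varphi(G-e_i)\,I\succeq\frac{\mu\tau}{1+\tau}\,I.$$

Now $H_i-H_iH^{-1}H_i=\big(H_i^{-1}+(H-H_i)^{-1}\big)^{-1}$. Also, $u^\top A^{-1}u\ge1/(u^\top Au)$ for unit $u$ and $A\succ0$. Therefore

$$K_{ii}\ge\Big(\frac1\mu+\frac{1+\tau}{\mu\tau}\Big)^{-1}=\frac{\mu\tau}{1+2\tau}\ge\frac{\mu\tau}2.\qquad∎$$

## C Proof of Theorem 4.2

The case $R=0$ is trivial. Otherwise, give the active devices probability weights $p_i\propto e_i/r_i$. By (5), $\sum_ip_ir_iu_i=0$.

Put $v_i=x_i-\theta_i$. The geometric mean of the two bounds in (4) gives $\langle u_i,v_i\rangle\ge\|v_i\|/\sqrt\kappa$. Define $X,Y\ge0$ by

$$X^2=\sum_ip_i\|z-c-v_i\|^2,\qquad Y=\sum_ip_i\|v_i\|.$$

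Since $\theta_i-c=(z-c-v_i)-r_iu_i$,

$$R^2\ge\sum_ip_i\|\theta_i-c\|^2=X^2+\sum_ip_ir_i^2+2\sum_ip_ir_i\langle u_i,v_i\rangle\ge X^2+t^2R^2+\frac{2tR}{\sqrt\kappa}\,Y.$$

Let $D=\sqrt{1-t^2}\,R$. The hypothesis $t^2\ge\kappa/(\kappa+1)$ says that $tR/\sqrt\kappa\ge D$. Hence $X^2+2DY\le D^2$, and

$$Y\le\frac{D^2-X^2}{2D}\le D-X.$$

The triangle inequality now gives $\|z-c\|\le X+Y\le D$.

For isotropic losses, normalize the weights in (2) to sum to one. Then, for every $t$,

$$R^2\ge\sum_iw_i\|\theta_i-c\|^2=\|z-c\|^2+\sum_iw_i\|\theta_i-z\|^2\ge\|z-c\|^2+t^2R^2.$$

For sharpness, let $a=\sqrt{1-t^2}$. Take isotropic losses with $M$ optima at each of $(a,\pm t)$ and one at $(-1,0)$. These points lie on the unit circle and their convex hull contains $0$, so $c=0$ and $R=1$.

The objective at $(a,0)$ is bounded independently of $M$, and $(a,0)$ is the only point within $t$ of both large groups. So $z\to(a,0)$ and $\operatorname{rad}(z)\to1+a$ as $M\to\infty$. ∎

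## D Proofs of Theorems 4.3 and 4.4

### D.1 Theorem 4.3(i)

Fix the $t_i$ and follow the path $f^s$ with $r_i(s)=t_iR(s)$. Then $|\dot r_i|\le\Delta$, so $\|b_i\|\le2\Delta$.

The $\theta_i(s)$ are affine in $s$, so $R(s)$ vanishes either identically or at no more than one point. In the first case $z=\theta_1$ moves by at most $\Delta$, and both claimed upper bounds hold. In the second case $z$ is continuous at that point. Indeed, wherever $R>0$, Lemma B.1(b) provides an active $i$ with $e_i\le LR$, and then $\|z-\theta_i\|\le(\kappa+1)R$.

We may therefore integrate (9):

$$\|z(f)-z(f')\|\le2\Delta\int_0^1\sqrt{\kappa LR\,n/G}\;ds. \tag{12}$$

Substituting $n\le N$ and $G\ge2\mu\tau R$ proves the claim. ∎

### D.2 Theorem 4.4

Here $t_i\le1-\tau$ and $\tau\le\frac12$. Fix an instance with $R>0$. The shares $\pi_i=e_i/G$ are Lipschitz functions of $(t_1,\dots,t_N)$. They sum to one and lie in $[0,\frac12]$. Define

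$$\mathcal D=-\sum_i\frac{\partial\pi_i}{\partial r_i}.$$

**Upper bound on $\mathbb E\mathcal D$.** The density (3) satisfies $p'=\frac{\log N}{\tau}\,p$. Integrate by parts in $t_i$. The boundary term at $t+\tau$ is nonpositive, so

$$-\mathbb E\frac{\partial\pi_i}{\partial t_i}\le\frac{p(t)}2+\frac{\log N}{\tau}\,\mathbb E\pi_i=\frac{\log N}{\tau}\Big(\frac1{2(N-1)}+\mathbb E\pi_i\Big).$$

Summing over $i$ and using $r_i=t_iR$ gives

$$\mathbb E\mathcal D\le\frac{2\log N}{\tau R}. \tag{13}$$

**Lower bound on $\mathcal D$.** Apply (10) along each coordinate line. Inactive devices contribute zero almost everywhere, so almost surely

$$\mathcal D=\frac{\operatorname{tr}K}{G}-\frac{e^\top K\mathbf 1}{G^2}.$$

By Lemma B.3, $\operatorname{tr}K\ge\mu\tau n/2$. The same lemma and the AM–GM inequality give

$$e^\top K\mathbf 1\le LG\sqrt n\le G\Big(\frac{\mu\tau n}4+\frac{L^2}{\mu\tau}\Big).$$

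Using $G\ge2\mu\tau R$, we obtain

$$\mathcal D\ge\frac{\mu\tau}4\cdot\frac nG-\frac{\kappa^2}{2\tau^2R}. \tag{14}$$

**Conclusion.** By (13) and (14),

$$\mathbb E\Big[\kappa LR\,\frac nG\Big]\le\frac{\kappa^2}{\tau^2}\Big(8\log N+\frac{2\kappa^2}{\tau}\Big).$$

This holds for every instance $f^s$ with $R(s)>0$. Take expectations in (12) and apply Fubini's theorem and Jensen's inequality. Since $2\sqrt8<6$, the theorem follows. ∎

### D.3 Theorem 4.3(ii)

Put $\eta=2-\rho$ and $\sigma=\sqrt{8/N}$. If $\sigma>\eta/16$, the claimed bound is below $1$ and there is nothing to prove. Assume $\sigma\le\eta/16$ and put $\delta=36\sigma^2/\eta$. Then

$$\delta\le\frac{3\eta}{16},\qquad3\sigma+\delta\le\frac\eta2.$$

Write $N=2M+m$ with $m\in\{1,2\}$, so that $m/M\le\sigma^2$. The isotropic instance $f^+$ has

- $M$ optima at $P=(\sigma,1)$,
- $M$ optima at $P'=(-\sigma,1-\delta)$,
- $m$ optima at $Q=(0,-1)$.

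Let $D=\|P-Q\|\in[2,\sqrt5]$, and let $r=tR$ be the shared radius. We write $z_1,z_2$ for the coordinates of $z$.

**Step 1: if $r\ge\eta/4$, then $z_1\ge\sigma/2$.** Take any $r\in[\eta/4,D/2]$ and ignore the devices at $P'$. The remaining objective is minimized at

$$\hat z=P+\frac\ell D(Q-P),\qquad\ell=r+\frac{m(D-2r)}{M+m}\in[r,D/2].$$

We have $\ell^2-r^2\le2\ell(\ell-r)\le5\sigma^2$ and $\langle\hat z-P,P-P'\rangle\le-2\ell\delta/D$. Therefore

$$\|\hat z-P'\|^2-r^2\le9\sigma^2+\delta^2-\tfrac74\ell\delta\le0,$$

because $9\sigma^2=\eta\delta/4\le\ell\delta$ and $\delta\le\frac34\ell$.

The case $r=D/2$ shows that $P'$ lies in the ball with diameter $PQ$, so $R=D/2\ge1$. For $r<R$, the devices at $P'$ contribute zero to the objective at $\hat z$, so $z=\hat z$. Thus $z_1=\sigma(1-\ell/D)\ge\sigma/2$.

**Step 2: $z_1\ge0$ for every $r$.** Suppose $z_1<0$. By (2), $P'$ has a larger weight than $P$, so it is farther from $z$. The same comparison of weights gives $z_2\le1-\delta/2$. But any point with $z_1<0$ and $z_2\le1-\delta/2$ is closer to $P'$ than to $P$, a contradiction.

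**Step 3: fairness forces a large tolerance.** At the point $P$, the objective $\sum_i(\|\cdot-\theta_i\|-r)_+^2$ is at most $M(9\sigma^2+\delta^2)$. Hence $\|z-P\|\le r+3\sigma+\delta$, and

$$\operatorname{rad}(z)\ge\|z-Q\|\ge(2-t-\eta/2)R.$$

Fairness gives $\mathbb Et\ge\eta/2$. Since $t<1$, it follows that $\mathbb P(t\ge\eta/4)\ge\eta/4$.

**Conclusion.** The three steps give $\mathbb Ez_1\ge\eta\sigma/8$ on $f^+$. Let $f^-$ move the first group to $(\sigma,1-\delta)$ and the second to $(-\sigma,1)$. Up to relabelling, this is the mirror image of $f^+$, so the same argument gives $\mathbb Ez_1\le-\eta\sigma/8$ on $f^-$. Since $\Delta(f^+,f^-)=\delta$,

$$S\ge\frac{\eta\sigma}{4\delta}=\frac{\eta^2}{144\sigma}\ge\frac{\eta^2\sqrt N}{500}.\qquad∎$$

## E Proof of Theorem 4.5

### E.1 Lower bound

Replacing $z$ by $\mathbb Ez$ preserves fairness and does not increase sensitivity. So we may assume that the rule is deterministic.

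Let $k=\min\{d,\lfloor\log_2N\rfloor\}-1\ge1$, which is of order $\min\{d,\log N\}$. Let $V=\{\pm1/\sqrt k\}^k$, embedded in the first $k$ coordinates.

We build isotropic instances indexed by $v\in V$, and write $z^v$ for the output. Spare devices duplicate a fixed device. Suppose that instances at adjacent vertices are within distance $\Delta$. Pairing the vertices along direction $j$ shows that the average of $v_jz^v_j$ over $V$ is at most $S\Delta/(2\sqrt k)$. Summing over $j$ gives

$$\frac1{|V|}\sum_{v\in V}\langle z^v,v\rangle\le\frac{\sqrt k\,S\Delta}2. \tag{15}$$

**First family.** For each $y\in V$, use a device with $\theta_y=2\langle y,v\rangle y$. Then $\|\theta_y-v\|=1$, so $R\le1$. Since $\theta_v=2v$, fairness gives $\langle z^v,v\rangle\ge2-\rho$. Adjacent instances have $\Delta=4/k$. By (15),

$$S\ge\frac{(2-\rho)\sqrt k}2. \tag{16}$$

**Second family.** Suppose $a:=2\sqrt{\rho^2-1}\le\frac14$. For each $y\in V$, use two devices with

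$$\theta_{y,\pm}=\Big(ay,\ \pm\sqrt{1-a^2\|y-v\|^2}\Big)\in\mathbb R^{k+1}.$$

All these points are at distance $1$ from $(av,0)$, and the pair $\theta_{v,\pm}$ is antipodal. So $R=1$ and $\operatorname{rad}(z)^2\ge1+\|z-(av,0)\|^2$. Fairness gives $\|z^v-(av,0)\|\le a/2$, and hence $\langle z^v,v\rangle\ge a/2$.

Between adjacent instances, each radicand changes by $4a^2/k$ and stays at least $\frac34$. So $\Delta\le3a^2/k$. By (15),

$$S\ge\frac{\sqrt k}{3a}=\frac{\sqrt k}{6\sqrt{\rho^2-1}}. \tag{17}$$

Use (17) when $\rho^2\le65/64$ and (16) otherwise. Together with $S\ge1$, this proves the lower bound.

### E.2 Upper bound

The following rules use only the $\theta_i$. First let $\rho\le\frac32$.

**Dependence on $N$.** Put $q=\log N/\log\rho>2$, and let $z$ minimize $\sum_i\|z-\theta_i\|^q$. Then $\operatorname{rad}(z)^q\le NR^q$, so the rule is $\rho$-fair.

Move the $\theta_i$ linearly. Where $R>0$, the implicit function theorem gives $\dot z=H^{-1}\sum_iH_i\dot\theta_i$, where $H_i$ is now the Hessian of the $i$th term. It lies between $\omega_iI$ and $(q-1)\omega_iI$, with $\omega_i=q\|z-\theta_i\|^{q-2}$. By (7), $\|\dot z\|\le\sqrt{q-1}\,\Delta$.

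The point $z$ lies in the convex hull of the $\theta_i$, so it is continuous where $R=0$. Hence $S\le\sqrt{2\log N/(\rho-1)}$.

**Dependence on $d$.** Let $C=\{z:\operatorname{rad}(z)\le\rho R\}$, and use primes for a second instance. The center of a smallest enclosing ball is a convex combination of its farthest points. This gives the standard inequality

$$\operatorname{rad}'(z)^2\ge R'^2+\|z-c'\|^2.$$

Take $z\in C\setminus C'$ and put $y=\operatorname{rad}'(z)$. Then $0<y-\rho R'\le(\rho+1)\Delta$. By convexity, moving $z$ a fraction $(y-\rho R')/(y-R')$ of the way to $c'$ brings it into $C'$. The distance moved is at most

$$(y-\rho R')\sqrt{\frac{y+R'}{y-R'}}\le(\rho+1)\Delta\sqrt{\frac{\rho+1}{\rho-1}}\le\frac{4\Delta}{\sqrt{\rho-1}}.$$

By symmetry, this bounds the Hausdorff distance $d_H(C,C')$.

Output the Steiner point $\mathbb E[h_C(\xi)\xi]$, where $h_C$ is the support function and $\xi$ is a standard Gaussian vector. By Gaussian integration by parts, this point equals $\mathbb E\nabla h_C(\xi)$, which lies in $C$. Its component along a unit vector $v$ changes by at most

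$$d_H(C,C')\,\mathbb E\big[|\langle v,\xi\rangle|\,\|\xi\|\big]\le\sqrt d\;d_H(C,C').$$

So this rule is $\rho$-fair, with $S\le4\sqrt{d/(\rho-1)}$.

**The range $\frac32<\rho\le2$.** Give weight $\alpha=2(2-\rho)$ to the better of the two $\frac32$-fair rules, and weight $1-\alpha$ to the mean. By convexity, the ratio is at most $\frac32\alpha+2(1-\alpha)=\rho$. The sensitivity is $1+O\big(\alpha\sqrt{\min\{d,\log N\}}\big)$. ∎

## F Proof of Corollary 4.6

Set $\tau=\frac14\min\{(\rho-1)^2,1/(\kappa+1)\}$ and $t=1-2\tau$. Then $1-t^2\le4\tau$, so Theorem 4.2 gives $\rho$-fairness whenever all $t_i\in[t,t+\tau]$. The upper bounds follow from Theorems 4.3(i) and 4.4. The lower bounds follow from Theorems 4.3(ii) and 4.5. ∎

## G Proof of Proposition 5.1

**Upper bound.** Differentiate in $r$, so that $b_i=u_i$. By (10), (11), (6) and Lemma B.1(c),

$$-\dot G=\sum_i\|u_i-\dot z\|_{H_i}^2\ge\frac G{\kappa R}\big(\|\dot z\|-1\big)^2.$$

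Parts (a) and (b) of Lemma B.1, together with $\sum_ie_i^2\ge G^2/N$, give

$$2\mu(R-r)\le G\le NL(R-r).$$

For $j\ge1$, let $I_j$ be the interval on which $R-r$ falls from $2^{1-j}R$ to $2^{-j}R$. On $I_j$, $\log G$ decreases by at most $\log(\kappa N)$. By Cauchy–Schwarz,

$$\int_{I_j}\big|\|\dot z\|-1\big|\,dr\le2^{-j/2}R\sqrt{\kappa\log(\kappa N)}.$$

Summing over $j$ proves the bound, since $\sum_{j\ge1}2^{-j/2}<\frac52$.

**Lower bound.** Let $k=\lfloor\log_{10}N\rfloor\ge2$, $a=1/(2\sqrt k)$ and $h_j=1+j/k$. For $j=1,\dots,k$, group $j$ has $10^{k-j}$ optima at each of the two points $((-1)^ja,\pm h_j)$. Put all remaining optima at the origin. Then $2\le R\le3$.

By symmetry and (2), $z=(z_1,0)$ with $|z_1|\le a$. So the distance from $z$ to group $j$ lies in $[h_j,h_j+\frac1{2k}]$.

Take $r=h_j-\frac1{2k}$. The earlier groups and the devices at the origin have weight zero. The distance to group $j$ exceeds $r$ by at least $\frac1{2k}$. The distance to group $j+m$ is larger, and exceeds $r$ by at most $\frac{m+1}k$. Relative to the weight of group $j$, the later groups therefore have total weight at most

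$$\sum_{m\ge1}2(m+1)10^{-m}<\tfrac12.$$

Hence $(-1)^jz_1\ge a/3$. The sign alternates with $j$, so the curve has length at least

$$\frac{2a(k-1)}3=\frac{k-1}{3\sqrt k}=\Omega\big(R\sqrt{\log N}\big).\qquad∎$$
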